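\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{A Few Tokens Are Enough: Next-Token Prediction Identifies\\ Latent Concepts and Their Causal Graph Without Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent theory models text as generated by discrete latent concepts, and relates the representations of language models to the log-posteriors of these concepts. That relation involves an unknown matrix, so it does not determine the concepts. It also needs a nearly invertible generative map. We prove that the concepts themselves are identifiable, however far the map is from invertible. Suppose that contexts carry freely varying evidence about the cliques of an unknown graph on the concepts, with $D$ degrees of freedom in total. For every positive prior and almost every emission law on at least $D+2$ tokens, the next-token distributions determine the number of concepts, their numbers of values, and this graph. Under a simple condition on the graph they determine the entire generative model up to renaming, and hence the causal graph up to Markov equivalence. The threshold $D+2$ is sharp. For example, $2m+2$ tokens can identify a model with $2^m$ latent configurations, each with its own unknown token distribution. If each context concerns only $s$ binary concepts, then $s+2$ tokens identify any number of concepts. No labels, interventions or anchor tokens are used. We also prove a version with finitely many contexts and inexact predictions.
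\end{abstract}

\section{Introduction}

Interpretability research assumes that the concepts behind a text can be read from a large language model (LLM) trained on it. \citet{liu2025} made this precise with a latent variable model. Discrete concepts $c=(c^1,\dots,c^m)$, linked by an arbitrary causal graph, generate both a context $x$ and the next token $y$. They argue that the final-layer representation is approximately $\mathbf A[\log p(c\mid x)]_c+\mathbf b$ when $(x,y)$ nearly determines $c$ and further regularity conditions hold. They close with two questions. Can causal representation learning do without invertibility? Can the representation be unmixed to reveal the individual concepts and their causal structure?

A relation with an unknown matrix $\mathbf A$ does not answer these questions. It does not say how many concepts there are, or how a configuration splits into individual concepts. Later work proposes unmixing under a sparsity prior, again for contexts that nearly determine $c$ \citep{liu2026}. Identifiability theorems for discrete causal models first separate all latent configurations in the observations, and then organize them into variables \citep{kivva2021,zhang2026}. A next-token head cannot take the first step by linear algebra. With $V$ tokens and $\ell$ configurations, the matrix of its predictions has rank at most $V$, while $\ell$ is exponential in $m$. Appendix~\ref{app:related} discusses related work further.

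\emph{We ask whether next-token predictions determine the concepts when there are exponentially more configurations than tokens, and when no context comes close to determining the configuration.}

They do, provided that evidence about the concepts arrives in small pieces that vary freely. The next-token distributions then lie on a curved subset of the probability simplex. We show that its shape determines the generative model as soon as its dimension is smaller than that of the simplex.

\textbf{Contributions.} Sec.~\ref{sec:setup} describes the structure of evidence by a graph. Sec.~\ref{sec:theory} gives the identifiability theorem and the exact vocabulary size at which it starts to hold. Sec.~\ref{sec:insights} deduces recovery of the latent causal graph, also when there are far more concepts than tokens. Sec.~\ref{sec:practice} treats finitely many contexts and inexact predictions. The paper is theoretical, and the proofs are in the appendix.

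\section{Setup: Latent Concepts and the Structure of Evidence}
\label{sec:setup}

We use the model of \citet{liu2025}:
\begin{equation}
p(x,y)=\sum\nolimits_{c\in\Omega}p(x\mid c)\,p(y\mid c)\,p(c).
\label{eq:model}
\end{equation}
Concept $c^k$ takes $n_k\ge2$ values, and $\Omega$ is the set of all $\ell=\prod_kn_k$ configurations. There are $V\ge2$ tokens and countably many contexts, all of positive probability. Write
\[
q_x=[p(c\mid x)]_c\in\R^\Omega,\qquad E=[p(y\mid c)]_{y,c}\in\R^{V\times\Omega}
\]
for the posteriors and the emission matrix, so that $p(\cdot\mid x)=Eq_x$. All posteriors are assumed strictly positive. The prior is otherwise arbitrary. A \emph{renaming} permutes the concepts and permutes the values of each concept.

Without more structure nothing is identifiable. One can apply any bijection to $\Omega$, and one can always explain the data by the single concept $c'=y$. The structure we use is that a context is made of statements, each about a few concepts.

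\paragraph{The Evidence Graph}
For a graph $G$ on $[m]$, let $\HH\subset\R^\Omega$ be the span of the functions that depend only on $c_S=(c^k)_{k\in S}$ for some clique $S$ of $G$.

\begin{definition}
A model has \emph{evidence graph} $G$ if $\log q_x-\log q_{\tilde x}\in\HH$ for all contexts $x,\tilde x$. Its \emph{evidence dimension} is
\[
D=\dim\HH-1=\sum\nolimits_{S\neq\emptyset\text{ clique}}\ \prod\nolimits_{k\in S}(n_k-1).
\]
\end{definition}

This holds, whatever the prior, if $p(x\mid c)=\prod_S\phi_{x,S}(c_S)$. So $G$ records which concepts are discussed together, and it need not be related to the causal graph. Every model has an evidence graph, at worst the complete one. From now on a \emph{model} is a distribution \eqref{eq:model} together with an evidence graph.

Let $N[k]$ consist of $k$ and its neighbours. Two concepts with $N[j]=N[k]$ can be merged into one without changing $\HH$. We always assume that this has been done.

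\begin{definition}
Concept $j$ is \emph{dominated} if $N[j]\subset N[k]$ for some $k\ne j$. It is a \emph{core} concept if it is not dominated and has at least one neighbour.
\end{definition}

In a tree, the core concepts are the internal nodes. In a triangle-free graph of minimum degree at least two, all concepts are core. The same holds for a uniformly random graph with probability at least $1-m^2(3/4)^{m-2}$.

\paragraph{No Invertibility of Any Kind}
The matrix $E$ will usually have a kernel of dimension almost $\ell$. Nor does the pair $(x,y)$ have to determine $c$. If all posterior entries are at most $C/\ell$, then
\[
\mathbb E\max\nolimits_cp(c\mid x,y)=\mathbb E_x\sum\nolimits_y\max\nolimits_c\,p(c\mid x)p(y\mid c)\le CV/\ell .
\]
So the error $\epsilon=1-\max_cp(c\mid x,y)$, which tends to $0$ in \citet{liu2025}, may be exponentially close to $1$ on average.

\section{Theory: Identifiability of the Concepts}
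\label{sec:theory}

As usual in identifiability analysis, we first suppose that next-token prediction has reached its optimum:
\begin{equation}
\frac{\exp(\mathbf f(x)^\top\mathbf g(y))}{\sum_{y'}\exp(\mathbf f(x)^\top\mathbf g(y'))}=(Eq_x)_y .
\label{eq:ntp}
\end{equation}
Representations of dimension $V-1$ always suffice for this. The representations $\mathbf f(x)$ and the unembedding $\mathbf g$ therefore give us the vectors $Eq_x$, with both factors unknown.

Let $\TT=\{e^h:h\in\HH_\C\}$, where $\HH_\C$ is the complex span of $\HH$ and the exponential is entrywise. Let $w$ be the posterior of any context, let $\odot$ be the entrywise product, and put
\[
X=\overline{w\odot\TT}\subset\C^\Omega .
\]
This is an irreducible algebraic cone of dimension $D+1$. It contains every $q_x$ and does not depend on the choice of $w$. Its positive points are the unnormalized posteriors that evidence on $G$ can produce. We use two conditions, which differ from those of the same names in \citet{liu2025}.

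\paragraph{Coverage Condition}
Every homogeneous polynomial that vanishes at all posteriors $q_x$ vanishes on $X$.

In words, the pieces of evidence obey no hidden algebraic constraint. The condition holds if the posteriors are dense in some nonempty open set of positive probability vectors in $X$, however small. It also holds when contexts are arbitrary sequences of noisy statements about cliques (Appendix~\ref{app:assumptions}).

\paragraph{Diversity Condition}
For every context $x$ and every $z\in X$, if $Ez$ is a multiple of $Eq_x$, then $z$ is a multiple of $q_x$.

In words, someone who already knew $E$ and $X$ could solve for the posterior from the next-token distribution, even over $\C$. Our theorem says that this knowledge is not needed.

\begin{theorem}
\label{thm:main}
Let a model satisfy the Coverage and Diversity Conditions. Let a second model, marked by primes, generate the same $p(x,y)$. It may have any concepts, prior, emission matrix and evidence graph, and it need not satisfy either condition.
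\begin{itemize}
\item[(a)] We have $D'\ge D$. If $D'=D$, then $\ell'\ge\ell$, and there is a matrix $T$ with $q_x=Tq'_x$ for all $x$.
\end{itemize}
Suppose that $D'=D$ and $\ell'=\ell$. By (a), this is automatic if both models satisfy the conditions. Then, after a renaming of the second model:
\begin{itemize}
\item[(b)] $m'=m$, $G'=G$, and $n'_k=n_k$ for every $k$.
\item[(c)] If $Q$ is the set of core concepts, then $(c_Q,x,y)$ has the same law in both models. In particular, if all concepts are core, the models have the same prior, posteriors and emission matrix.
\item[(d)] If in both models every point mass is a limit of posteriors, then (c) holds with $Q$ the set of all undominated concepts.
\end{itemize}
\end{theorem}

Thus the true model is the simplest explanation of the predictions, where simplicity is measured first by $D$ and then by $\ell$. The next result says how many tokens the theorem needs.

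\begin{proposition}[Sharp Vocabulary Threshold]
\label{prop:threshold}
Fix the evidence graph, the prior and $p(x\mid c)$.
\begin{itemize}
\item[(i)] If $V\ge D+2$, the Diversity Condition holds for almost every emission matrix. It also holds for almost every log-linear emission law $p(y\mid c)\propto\exp\sum_k\theta_{y,k}(c^k)$.
\item[(ii)] If $V\le D+1$ and $m\ge2$, conclusion (a) of Theorem~\ref{thm:main} fails for every emission matrix.
\end{itemize}
\end{proposition}

For $m\ge4$ binary concepts on a cycle, $D=2m$ and all concepts are core. Under the Coverage Condition, $2m+2$ tokens then generically identify all $2^m$ columns of $E$ and all $2^m$ prior probabilities.

\begin{remark}
The restriction to core concepts in (c) cannot be dropped. If $N[j]\subset N[k]$, permute the values of $c^j$ only when $c^k$ takes one chosen value. This preserves $\HH$, because every maximal clique containing $j$ contains $k$. It gives an equivalent model with a different $j$-th variable. Isolated concepts can be ambiguous already for $m=1$. If $E$ and the posteriors are bounded away from zero, we may replace $(E,q_x)$ by $(ET,T^{-1}q_x)$ for any $T$ near the identity with unit column sums. This is the usual ambiguity of nonnegative matrix factorization. Part (c) shows that overlapping evidence removes it.
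\end{remark}

The proof, in Appendix~\ref{app:main}, has three steps. First we recover the dimensions that $E$ destroys. Each posterior coordinate is a rational function of the prediction and satisfies a monic polynomial equation over it. This forces it to be linear in the posterior of any competing model with $D'=D$. Second, we find the individual configurations as eigenvectors of a maximal torus of symmetries of $X$. Third, we split configurations into concepts, using a distance on $\Omega$ that depends only on $\HH$. The text of the contexts is never used.

\section{Theory $\rightarrow$ Insights: Causal Structure and Superposition}
\label{sec:insights}

\subsection{Recovering the Latent Causal Graph}

We call a distribution \emph{faithful} to a directed acyclic graph (DAG) if its conditional independences are exactly the d-separations of the DAG.

\begin{corollary}[The Causal Graph Is Identified]
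\label{cor:causal}
Let two models satisfy both conditions and generate the same $p(x,y)$. Suppose that all concepts of the first are core, and that each prior is faithful to a DAG. Then, after a renaming, the two DAGs are Markov equivalent.
\end{corollary}

Indeed, the priors agree by Theorem~\ref{thm:main}(c), so the DAGs have the same d-separations. There is no restriction on the DAG. Markov equivalence is the best possible conclusion, since equivalent DAGs can produce the same prior.

\paragraph{Understanding Probing and Counterfactual Pairs}
When all concepts are core, the representations determine $X$ and $E$ up to renaming. The posterior $q_x$ is then the only point of $X$ that $E$ maps to the softmax output \eqref{eq:ntp}. So every $p(c^k\mid x)$ is determined without a labelled probe. It is also determined which pairs of contexts differ only in their evidence about $c^k$: they are the pairs for which $\log q_x-\log q_{\tilde x}$ is a function of $c^k$.

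\subsection{More Concepts Than Tokens}

Since $D\ge m$, Theorem~\ref{thm:main} needs more tokens than concepts. This requirement disappears if each context concerns only a few concepts.

\begin{definition}
\label{def:sparse}
A model is \emph{$s$-sparse} if each context $x$ is attached to a set $I$ of $s$ concepts with $p(x\mid c)=\prod_{k\in I}\phi_{x,k}(c^k)$. We require that, for each set $I$ of size $s$, the tuples $(\phi_{x,k})_{k\in I}$ are dense among all positive tuples, up to the scale of each factor.

The contexts attached to $I$ are described by a model on $c_I$ with edgeless evidence graph, emission matrix $E_I=[p(y\mid c_I)]$ and cone $X_I$. The sparse model is \emph{regular} if:
\begin{itemize}
\item[(i)] each $(E_I,X_I)$ satisfies the Diversity Condition, also with the prior of $c_I$ in place of $q_x$;
\item[(ii)] none of the sets $E_IX_I$ contains another;
\item[(iii)] the token distributions $p(\cdot\mid c^k=v)$ are distinct for distinct pairs $(k,v)$.
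\end{itemize}
\end{definition}

\begin{corollary}[Identifiability in Superposition]
\label{cor:sparse}
If all $n_k\le n$ and $V\ge s(n-1)+2$, an $s$-sparse model is regular for almost every emission matrix. If two regular $s$-sparse models generate the same $p(x,y)$, then after a renaming they have the same concepts, and $(c_I,y)$ has the same law in both for every set $I$ of $s$ concepts. If their priors are faithful to DAGs of in-degree at most $s-2$, these DAGs are Markov equivalent.
\end{corollary}

The bound does not involve $m$. For instance, take $s=4$. Six tokens, and hence a five-dimensional representation, identify any number of binary concepts and the equivalence class of a causal graph of in-degree two.

\section{Theory $\rightarrow$ Practice: Finitely Many Contexts and Inexact Predictions}
\label{sec:practice}

The Coverage Condition needs infinitely many contexts. We now replace it by a count. Say that a model \emph{has $P$ parameters} if its emission matrix, and some positive vector $w$ with $X=\overline{w\odot\TT}$, are rational functions over $\mathbb Q$ of $P$ real numbers. Every model with at most $\ell$ configurations has $\ell V-1$ parameters. For binary concepts with log-linear emissions, a prior of bounded in-degree and $p(x\mid c)=\prod_S\phi_{x,S}(c_S)$, we may take $w$ to be the prior and $P=O(mV)$.

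\begin{theorem}
\label{thm:finite}
Fix $G$, a positive vector $w$, and $V\ge D+2$. Consider $M$ contexts with posteriors $q_i\propto w\odot e^{h_i}$, where $h_i\in\HH$.
\begin{itemize}
\item[(i)] For almost every $(h_1,\dots,h_M)$ and almost every emission law in either family of Proposition~\ref{prop:threshold}, parts (a)--(c) of Theorem~\ref{thm:main} hold against all second models with fewer than $M$ parameters.
\item[(ii)] Let all concepts be core and let $M\ge\ell V$. For almost every $(w,E,h_1,\dots,h_M)$ and every $\beta>0$, there are $C,\eta_0>0$ with the following property. Suppose that a second model has $D'\le D$, $\ell'\le\ell$, posterior entries at least $\beta$, and
\[
\eta:=\max\nolimits_i\|E'q'_i-Eq_i\|_1\le\eta_0 .
\]
Then, after a renaming, it has the true concepts and evidence graph, and
\[
\|E'-E\|+\max\nolimits_i\|q'_i-q_i\|\le C\eta .
\]
\end{itemize}
\end{theorem}

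So polynomially many contexts suffice within the log-linear family above. For unrestricted models at $V=D+2$, the count $\ell V$ is nearly optimal. The pairs $(E,(q_i)_i)$ form a manifold of dimension $\ell V-1+(M-1)D$, and the predictions have $M(D+1)$ degrees of freedom. Generic identifiability therefore requires $M\ge\ell V-D-1$.

Part (ii) justifies an unsupervised estimator: fit $E'$ and the $q'_i$ to the softmax outputs of a trained LLM. Suppose that the excess cross-entropy of the LLM is at most a small $\delta$ on each context, and that the fitted class contains the truth. By Pinsker's inequality and the triangle inequality, the best fit in the norm defining $\eta$ has $\eta\le2\sqrt{2\delta}$. It recovers the concept posteriors with error $O(\sqrt\delta)$.

\section{Conclusion}

In the latent concept model, next-token prediction is enough to identify the concepts, their posteriors and their causal structure, provided that evidence is local, overlapping and varied. Invertibility plays no role. The number of tokens needed is set by the number of ways in which evidence can vary, and this can be exponentially smaller than the number of latent configurations. The main open question is whether the concepts can be recovered in time polynomial in $m$ for succinct emission laws.

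\appendix

\section{Related Work}
\label{app:related}

\paragraph{Concepts in LLM Representations}
\citet{roeder2021} compare the representations of two predictors without reference to latent variables. \citet{jiang2024} explain linear representations through the training objective and the bias of gradient descent. \citet{rajendran2024} identify continuous concepts from concept-conditional datasets under invertible mixing. \citet{squires2026} give a general framework for identifiability in concept extraction. Our model and our questions are those of \citet{liu2025,liu2026}.

\paragraph{Causal Representation Learning}
\citet{zhang2024} recover a latent Markov network from sufficiently varied environments, and each variable up to its ``intimate neighbours''. Our notion of domination is theirs. \citet{ng2026} recover the DAG for additive noise models. These works concern continuous variables and invertible mixing. For discrete variables, \citet{kivva2021} start from a mixture oracle. \citet{zhang2026} use Kruskal's theorem, in the tradition of \citet{allman2009}, with at least $2m+1$ conditionally independent measurements and a structured measurement graph. They then recognize pairs of configurations that differ in one concept. Lemma~\ref{lem:graph} has the same aim, but it cannot use the emission law, which is unstructured here. Standard uniqueness results for nonnegative matrix factorization need full rank and points on the boundary of the simplex \citep{donoho2003}. Parts (a)--(c) of Theorem~\ref{thm:main} need neither.

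\paragraph{Algebraic Statistics}
The toric description of graphical models is due to \citet{geiger2006}. Recovering a variety from a generic projection by normalization is classical. Lemma~\ref{lem:torus} follows the standard analysis of toric symmetries through maximal tori and roots, as in \citet{bruns1999}. \citet{kahle2024} use such symmetries to find hidden toric coordinates. \citet{sei2009} determine the permutations of $\Omega$ that preserve a fixed hierarchical model, assuming that its maximal marginal tables have distinct sizes and that at most one variable is binary. Lemma~\ref{lem:graph} compares two unknown graphical models with arbitrary numbers of values.

\section{Limitations}

The Coverage Condition is a real assumption about text, and Theorem~\ref{thm:main} needs an evidence graph sparse enough that $D\le V-2$. Emission laws with special structure can violate the Diversity Condition. We give no efficient algorithm, and the constants in Theorem~\ref{thm:finite}(ii) are not explicit and may be very large. The results concern the last layer. The map from representations to posteriors is in general nonlinear, so we do not prove that linear unmixing succeeds. Finally, that the generating concepts are the ones humans use is a premise of the model.

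\section{Justification for the Conditions and Proof of Proposition~\ref{prop:threshold}}
\label{app:assumptions}

\paragraph{Notation}
Let $a_c$ be the $0/1$ vector with entries $1[c_S=u]$, indexed by the maximal cliques $S$ and their values $u$. These vectors are distinct and have the same coordinate sum. The group $\TT$ is the image of the monomial map $t\mapsto(t^{a_c})_c$, where $t$ has nonzero complex entries. So $\TT$ is a closed subtorus of $(\C^*)^\Omega$, and its coordinates are distinct characters. It follows that $X$ spans $\C^\Omega$, and that the points of $X$ with no zero coordinate are exactly $w\odot\TT$. We write $\one$ for the all-ones vector and $e_c$ for the standard basis vectors.

\paragraph{An Example of Coverage}
Let a context be a sequence of statements, with a geometric length independent of $c$. Each statement independently picks a maximal clique $S$ uniformly and reports $(S,u)$, where $u$ has probability proportional to $1+\lambda\,1[c_S=u]$ and $\lambda>0$. If $(S,u)$ occurs $r_{S,u}$ times, then $p(c\mid x)\propto p(c)\,t^{a_c}$ with $t_{S,u}=(1+\lambda)^{r_{S,u}}$. These points $t$ form a product of infinite sets, which is Zariski dense. So the Coverage Condition holds for every positive prior.

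\begin{lemma}
\label{lem:generic}
Let $Z\subset\C^\Omega$ be an irreducible algebraic cone of dimension at most $V$ that contains a probability vector. Then $Z\cap\ker E=\{0\}$ for almost every $E$ in either emission family.
\end{lemma}

\begin{proof}
Call a complex $V\times\Omega$ matrix good if its kernel meets $Z$ only in $0$. This is a Zariski open condition, because the projectivization of $Z$ is complete. In both families, $E$ is a rational function of parameters ranging over an open subset of a real affine space. (For log-linear laws, use the parameters $e^{\theta_{y,k}(v)}$.) It therefore suffices to find one good log-linear $E$.

Positive product functions $r(c)=\prod_kr_k(c^k)$ span $\C^\Omega$. So for $z\neq0$, the number $r^\top z$ is a nonzero polynomial in the $r_k(v)$. Hence, given finitely many nonzero vectors, some positive product function is orthogonal to none of them. Start with the row $r^{(1)}=\one$, which does not vanish on $Z$. Then choose positive product functions $r^{(2)},\dots,r^{(V)}$ in turn. Each is chosen not to vanish identically on any nonzero irreducible component of the part of $Z$ annihilated by the earlier rows. The dimension drops at each step until it is zero, so these rows form a good matrix.

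Let $E_t$ be the log-linear law with unnormalized weights $\one,tr^{(2)},\dots,tr^{(V)}$. Its row space is spanned by $\one$ and the functions $r^{(y)}/(1+t\sum_{y'\ge2}r^{(y')})$ for $y\ge2$. These tend to the good rows as $t\to0$. So $E_t$ is good for small $t>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
(i) For each of the countably many contexts, apply Lemma~\ref{lem:generic} to the closure $Z$ of $X+\C q_x$, which has dimension at most $D+2$. If $z\in X$ and $Ez=\lambda Eq_x$, then $z-\lambda q_x\in Z\cap\ker E=\{0\}$.

(ii) For $m\ge2$ the graph $G$ is not complete, by our merging convention. So $D+1<\ell$. The model with the single concept $c'=y$ generates the same data and has positive posteriors. It has $D'=V-1\le D$ and $\ell'=V<\ell$, which contradicts (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $Y$ and $Y'$ be the Zariski closures of $EX$ and $E'X'$. They are irreducible cones in $\C^V$. We write $\C[X]$ and $\C(X)$ for the polynomial and the rational functions on $X$. We use three classical facts.

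\begin{itemize}
\item[(F1)] For a dominant, generically finite map of irreducible complex varieties, the number of points in a general fibre is the degree of the extension of function fields \citep[Prop.~7.16]{harris1992}.
\item[(F2)] The integral closure of $\C[t^{a_c}:c\in\Omega]$ in its field of fractions is spanned by the monomials $t^a$ with $a$ in both the lattice and the convex cone generated by the $a_c$ \citep[Prop.~1.3.8]{cox2011}.
\item[(F3)] The maximal tori of a connected linear algebraic group over $\C$ are conjugate \citep[Cor.~11.3]{borel1991}.
\end{itemize}

\subsection{Recovering the Lost Dimensions}

\begin{lemma}
\label{lem:linear}
A rational function on $X$ that is homogeneous of degree one and integral over $\C[X]$ is the restriction of a linear form.
\end{lemma}

\begin{proof}
After rescaling the coordinates by $w$, we have $\C[X]=\C[t^{a_c}:c\in\Omega]$. By (F2), the function is a combination of monomials $t^a$, where $a=\sum_c\lambda_ca_c$ is an integer vector and all $\lambda_c\ge0$. Such a monomial is homogeneous of degree $\sum_c\lambda_c$ on $X$, so only those with $\sum_c\lambda_c=1$ occur. An integer vector in the convex hull of a set of $0/1$ vectors is one of them. So each monomial that occurs is a coordinate $t^{a_c}$.
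\end{proof}

\begin{lemma}
\label{lem:lift}
Suppose that $X\cap\ker E=\{0\}$. Then $E:X\to Y$ is finite and surjective, and $\dim Y=D+1$. Suppose also that this map is birational and that $Y'=Y$. Then there is a real $\ell\times\ell'$ matrix $T$ of rank $\ell$ with
\[
ET=E',\qquad \one^\top T=\one^\top,\qquad \overline{TX'}=X .
\]
\end{lemma}

\begin{proof}
By the Nullstellensatz, the quotient of $\C[X]$ by the entries of $Ez$ is finite dimensional. By induction on degree, a homogeneous basis of this quotient generates $\C[X]$ as a module over $\C[Y]$. This proves the first claim. In particular, every coordinate $z_c$ is integral over $\C[Y]$.

By birationality, $z_c=\rho_c(Ez)$ for some $\rho_c\in\C(Y)$. The function $\rho_c$ is homogeneous of degree one and integral over $\C[Y]$. The dominant linear map $E':X'\to Y$ embeds $\C(Y)$ in $\C(X')$ and $\C[Y]$ in $\C[X']$, and it preserves degrees. By Lemma~\ref{lem:linear} for $X'$, the function $\rho_c(E'z')$ is a linear form in $z'$. Take these forms as the rows of $T$.

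For general $z'\in X'$, the point $Tz'$ is the unique point of $X$ that $E$ maps to $E'z'$. Since $X'$ spans, this gives $ET=E'$ and determines $T$. The complex conjugate of $T$ has the same property, so $T$ is real. The set $TX'$ lies in $X$, and its image under $E$ is dense in $Y$. Its closure therefore has dimension $D+1$ and equals $X$. Since $X$ spans, $T$ has rank $\ell$. Finally, $\one^\top T=\one^\top ET=\one^\top E'=\one^\top$.
\end{proof}

\subsection{Recovering the Configurations}

Let $J(b,c)=\{k:b^k\ne c^k\}$ and $N[J]=\bigcup_{k\in J}N[k]$. Call the pairs $(b,c)$ and $(\tilde b,\tilde c)$ \emph{parallel} if $h(b)-h(c)=h(\tilde b)-h(\tilde c)$ for all $h\in\HH$. Equivalently, $a_b-a_c=a_{\tilde b}-a_{\tilde c}$.

\begin{lemma}
\label{lem:parallel}
Let $J=J(b,c)$. The pairs $(b,c)$ and $(\tilde b,\tilde c)$ are parallel if and only if $J(\tilde b,\tilde c)=J$, and $\tilde b=b$ and $\tilde c=c$ on $N[J]$.
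\end{lemma}

\begin{proof}
The block of $a_b-a_c$ for a maximal clique $S$ is zero exactly when $S$ misses $J$. If it is nonzero, it determines $b_S$ and $c_S$ and is determined by them. The maximal cliques that meet $J$ have union $N[J]$.
\end{proof}

\begin{lemma}
\label{lem:torus}
Let $T$ be invertible with $TX'=X$. Then there is a bijection $\sigma:\Omega\to\Omega'$ with $\HH=\{h'\circ\sigma:h'\in\HH'\}$, such that $T_{c,\sigma(b)}\neq0$ only if $b$ and $c$ agree on all core concepts.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the algebraic group of invertible matrices that preserve $X$, and let $\Gamma^0$ be its identity component. It contains $\TT$, acting by diagonal matrices. An element of $\Gamma$ that commutes with $\TT$ is diagonal, because the coordinates are distinct characters. It then preserves $w\odot\TT$, so it lies in $\TT$. Thus $\TT$ is a maximal torus of $\Gamma^0$. The same argument for $X'$ shows that $T\TT'T^{-1}$ is another one.

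By (F3), $T=\gamma B$ with $\gamma\in\Gamma^0$ and $B\TT'B^{-1}=\TT$. The matrix $B$ maps the common eigenlines of $\TT'$ to those of $\TT$. So $Be_{\sigma(b)}\in\C e_b$ for a bijection $\sigma$. Comparing the Lie algebras of the tori gives $\HH=\{h'\circ\sigma:h'\in\HH'\}$.

It remains to show that $\gamma_{c,b}=0$ when $b$ and $c$ differ on a core concept. Since $\Gamma^0$ is generated by exponentials, it suffices to show this for the matrices $\xi$ in its Lie algebra. Conjugating by $\operatorname{diag}(w)$ does not change zero patterns, so assume $w=\one$. The Lie algebra is stable under conjugation by $\TT$, so it is spanned by weight vectors. We may therefore assume that $a_c-a_b$ is the same vector for all nonzero entries $\xi_{c,b}$.

Fix such an entry with $b\neq c$, and put $J=J(b,c)$. Each row of $\xi$ has at most one nonzero entry. By Lemma~\ref{lem:parallel}, the index of each nonzero row agrees with $c$ on $N[J]$. So $\varphi=\xi\one$ satisfies $\varphi(c)\neq0$, and it vanishes at every configuration that differs from $c$ on $N[J]$. On the other hand, the curve $e^{t\xi}\one$ lies in $X$ and has no zero coordinate for small $t$. It therefore lies in $\TT$, and its velocity $\varphi$ lies in $\HH_\C$.

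Suppose that $i,j\in N[J]$ are distinct and not adjacent. Every function in $\HH_\C$ has vanishing mixed second difference in the coordinates $i$ and $j$. For $\varphi$ at $c$, this difference equals $\varphi(c)\neq0$, a contradiction. So $N[J]$ is a clique. Each $k\in J$ is then either isolated or dominated by its neighbours, and is not core.
\end{proof}

\subsection{Recovering the Individual Concepts}

\begin{lemma}
\label{lem:graph}
Let $\sigma:\Omega\to\Omega'$ be a bijection with $\HH=\{h'\circ\sigma:h'\in\HH'\}$. Then there is a graph isomorphism $\tau:G\to G'$ with $n'_{\tau(k)}=n_k$ for all $k$. Moreover, for each undominated $k$, coordinate $\tau(k)$ of $\sigma(c)$ is a bijective function of $c^k$ alone.
\end{lemma}

\begin{proof}
Write $j\preceq k$ if $N[j]\subset N[k]$. By the merging convention this is a partial order. Let $\Pi$ be the orthogonal projection of $\R^\Omega$ onto $\HH$, and define the \emph{cost}
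\[
d(b,c)=\|\Pi(e_b-e_c)\|^2 .
\]
The map $\sigma$ carries $\Pi$ to $\Pi'$, so it preserves everything that is defined from $\Pi$.

\emph{Step 1: a basic inequality.}
Let $U_i$ be the $n_i\times n_i$ matrix with all entries $1/n_i$. Then $\Pi=\sum_S\Pi_S$, summed over all cliques including the empty one. Here the mutually orthogonal projections $\Pi_S$ are
\[
\Pi_S=\bigotimes\nolimits_{i\in S}(\mathrm{Id}-U_i)\ \otimes\ \bigotimes\nolimits_{i\notin S}U_i .
\]
Let $J=J(b,c)$. The vector $\Pi_S(e_b-e_c)$ is zero if $S$ misses $J$, and nonzero if $|S\cap J|=1$.

Let $\Pi^k$ be the sum of $\Pi_S$ over the cliques $S\subset N[k]$, and put $d_k=2\|\Pi^ke_c\|^2$. This number does not depend on $c$, and $j\prec k$ implies $d_j<d_k$. We claim that
\begin{equation}
k\in J\ \Longrightarrow\ d(b,c)\ge d_k,\quad\text{with equality exactly when $j\preceq k$ for all $j\in J$.}
\label{eq:cost}
\end{equation}
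The cliques in $N[k]$ come in pairs $S$, $S\cup\{k\}$. So $\Pi^k$ acts as the identity on the $k$-th tensor factor, and $\Pi^ke_b\perp\Pi^ke_c$ when $k\in J$. Therefore
\[
d(b,c)=d_k+\sum\nolimits_{S\not\subset N[k]}\|\Pi_S(e_b-e_c)\|^2 .
\]
If $j\preceq k$ for all $j\in J$, every clique that meets $J$ lies in $N[k]$, and the sum vanishes. Otherwise there are two cases. If some $j\in J$ is outside $N[k]$, the clique $S=\{j\}$ contributes. If $J\subset N[k]$, choose $j\in J$ and $i\in N[j]\setminus N[k]$. Then $i\notin J$, and $S=\{i,j\}$ contributes. This proves \eqref{eq:cost}.

\emph{Step 2: primitive pairs.}
Write $b\sim_tc$ if $b$ and $c$ are joined by a chain of configurations in which every step costs less than $t$. Call a pair $b\neq c$ \emph{primitive} if $b\not\sim_tc$ for $t=d(b,c)$. This depends only on $\Pi$.

A pair is primitive exactly when $J(b,c)$ has a greatest element, which we call its \emph{type}. Indeed, if $k$ is greatest, then $d(b,c)=d_k$. Every chain has a step that changes coordinate $k$, and this step costs at least $d_k$. If there is no greatest element, then $d(b,c)>d_k$ for all $k\in J(b,c)$. Changing one coordinate at a time then gives a chain of cheaper steps.

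\emph{Step 3: the graph seen from one configuration.}
Fix $c$. Let $P_k$ be the set of $b$ for which $(b,c)$ is primitive of type $k$. It is nonempty, since we may change $c^k$ alone. We show that $\Pi$ determines the unlabelled family of sets $P_k$, the numbers $n_k$, and the edges of $G$.

Let $b\in P_k$ and $\tilde b\in P_j$. If their costs from $c$ differ, then $j\neq k$. Suppose that both costs equal $t$. Then
\[
j=k\quad\Longleftrightarrow\quad b\sim_t\tilde b\ \text{ or }\ d(b,\tilde b)=t .
\]
To see this, first let $j=k$. All elements of $J(b,\tilde b)$ are $\preceq k$. If $k$ is one of them, then $d(b,\tilde b)=t$. If not, changing them one at a time gives $b\sim_t\tilde b$. Now let $j\neq k$. Since $d_j=d_k$, the two are incomparable, so both lie in $J(b,\tilde b)$. By \eqref{eq:cost}, $d(b,\tilde b)>t$ and $b\not\sim_t\tilde b$.

The same argument shows that $b,\tilde b\in P_k$ satisfy $b\sim_{d_k}\tilde b$ exactly when $b^k=\tilde b^k$. So $P_k$ splits into $n_k-1$ classes, which determines $n_k$.

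Finally, distinct $j$ and $k$ are adjacent if and only if
\[
\langle\Pi(e_b-e_c),\Pi(e_{\tilde b}-e_c)\rangle\neq0\quad\text{for some }b\in P_k,\ \tilde b\in P_j .
\]
If the inner product is nonzero, some clique contains vertices $i\preceq k$ and $i'\preceq j$. Then $i\in N[i']\subset N[j]$, so $j\in N[i]\subset N[k]$. Conversely, let $j$ and $k$ be adjacent. Let $b$ differ from $c$ only at $k$, and let $\tilde b$ differ from $c$ only at $j$. Only cliques containing both $j$ and $k$ contribute. In each such term, the tensor factors $j$ and $k$ both give $-1$, and all other factors are positive. So the inner product is positive.

Apply this description to $c$ and to $\sigma(c)$. We obtain a graph isomorphism $\tau_c:G\to G'$ that preserves numbers of values, with the following property: if $(b,c)$ is primitive of type $k$, then $(\sigma b,\sigma c)$ is primitive of type $\tau_c(k)$.

\emph{Step 4: undominated concepts.}
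Let $k$ be undominated. We show that $\tau_c(k)$ does not depend on $c$. It suffices to compare $c$ with a configuration $\tilde c$ that differs from it in one coordinate $i$. Put $k'=\tau_c(k)$, which is undominated in $G'$. If $i=k$, then both $\tau_c(k)$ and $\tau_{\tilde c}(k)$ are the type of $(\sigma c,\sigma\tilde c)$.

Let $i\neq k$, and choose $j\in N[k]\setminus N[i]$. Obtain $b$ and $\tilde b$ from $c$ and $\tilde c$ by changing coordinate $k$ to the same new value. By the previous case, $\tau_b(k)=k'$. Let $(u,\tilde u)$ be either $(c,\tilde c)$ or $(b,\tilde b)$. Change coordinate $j$ of $u$ and $\tilde u$ to the same new value, obtaining $v$ and $\tilde v$. Since $i\notin N[j]$, the pairs $(v,u)$ and $(\tilde v,\tilde u)$ are parallel. So are their images under $\sigma$. By Lemma~\ref{lem:parallel}, $\sigma u$ and $\sigma\tilde u$ agree on $N[\tau_u(j)]$, which contains $\tau_u(k)=k'$.

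So at coordinate $k'$, we find that $\sigma\tilde c$ agrees with $\sigma c$, and $\sigma\tilde b$ agrees with $\sigma b$. Hence $k'\in J(\sigma\tilde b,\sigma\tilde c)$, which gives $k'\preceq\tau_{\tilde c}(k)$. Since $k'$ is undominated, $\tau_{\tilde c}(k)=k'$.

Changing a coordinate $i\neq k$ of $c$ changes $\sigma c$ only at coordinates $\preceq\tau_c(i)$, and $k'$ is not one of these. Changing coordinate $k$ changes $\sigma c$ at $k'$. So coordinate $k'$ of $\sigma c$ is an injective function of $c^k$. It is bijective because $n'_{k'}=n_k$. Take $\tau=\tau_c$ for any $c$.
\end{proof}

\subsection{Completing the Proof}

The Diversity Condition gives $X\cap\ker E=\{0\}$. Indeed, if $z\in X$ and $Ez=0$, then $z=\lambda q_x$, and $Eq_x\neq0$ forces $\lambda=0$. By Lemma~\ref{lem:lift}, $E:X\to Y$ is finite and $\dim Y=D+1$. We use the Coverage Condition only to prove that
\begin{equation}
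E:X\to Y\ \text{is birational},\qquad Y\subset Y' .
\label{eq:two}
\end{equation}
By coverage, the points $\lambda Eq_x$ are Zariski dense in $Y$. By diversity, each has exactly one preimage in $X$. So (F1) gives birationality. These points equal $\lambda E'q'_x\in Y'$, which gives the inclusion.

(a) We have $D+1=\dim Y\le\dim Y'\le D'+1$. If $D'=D$, then $Y'=Y$, because $Y'$ is irreducible. Lemma~\ref{lem:lift} gives a matrix $T$ of rank $\ell$, so $\ell'\ge\ell$. The point $Tq'_x$ lies in $X$ and satisfies $ETq'_x=Eq_x$. By diversity, $Tq'_x=q_x$.

(b) If also $\ell'=\ell$, then $T$ is invertible and $TX'=X$. Apply Lemmas~\ref{lem:torus} and~\ref{lem:graph}. Rename the second model so that $\tau$ is the identity and $\sigma$ preserves every undominated coordinate.

(c) Now $T_{c,c'}\neq0$ only if $c_Q=c'_Q$. So $T$ commutes with the diagonal projection $R_u$ onto the configurations with $c_Q=u$. Therefore
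\[
p(c_Q=u,\,y\mid x)=(ER_uq_x)_y=(ETR_uq'_x)_y=(E'R_uq'_x)_y=p'(c_Q=u,\,y\mid x).
\]
The law of $x$ is the same in both models, so (c) follows.

(d) Taking limits in $q_x=Tq'_x$ and $q'_x=T^{-1}q_x$ shows that the columns of $T$ and of $T^{-1}$ are probability vectors. A stochastic matrix with a stochastic inverse is a permutation matrix. This permutation maps $w'\odot\TT'$ onto $w\odot\TT$, and hence $\HH'$ onto $\HH$. Apply Lemma~\ref{lem:graph} to it and rename accordingly. Then $T$ preserves all undominated coordinates, and the computation in (c) applies. \qed

\section{Proof of Corollary~\ref{cor:sparse}}

\paragraph{Regularity Is Generic}
Each marginal model has evidence dimension at most $s(n-1)$. The map $E\mapsto E_I$ is an affine surjection between spaces of matrices with unit column sums, so preimages of null sets are null. Condition (i) of Definition~\ref{def:sparse} now follows as in Proposition~\ref{prop:threshold}.

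For (ii), embed $X_I$ in $\C^\Omega$ as the cone of vectors $p(c)\prod_{k\in I}\phi_k(c^k)$. On this cone, $E_I$ becomes $E$. For another set $K$ of size $s$, choose $z\in X_I\setminus X_K$. Lemma~\ref{lem:generic}, applied to the closure of $X_K+\C z$, gives $Ez\notin EX_K$ for almost every $E$. For (iii), the probability vectors $[p(c\mid c^k=v)]_c$ are distinct, so almost every $E$ separates them.

\paragraph{Identifiability}
Put $Y_I=E_IX_I$, which is closed by Lemma~\ref{lem:lift}. The Zariski closure of the cone over all next-token distributions is $\bigcup_IY_I$. By (ii), the sets $Y_I$ are its irreducible components. So there is a bijection $I\mapsto I'$ with $Y_I=Y'_{I'}$. Each marginal model satisfies both conditions, so its emission map is birational, as in \eqref{eq:two}. Lemma~\ref{lem:lift}, applied in both directions, gives an invertible $T$ with $E_IT=E'_{I'}$ and $TX'_{I'}=X_I$.

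Consider the contexts whose next-token distribution lies in $Y_I$ and in no other component. They are attached to $I$ in the first model and to $I'$ in the second. By diversity, their posteriors on $c_I$ and on $c'_{I'}$ correspond under $T$. We have removed only a proper subvariety, so in both models these posteriors remain dense among the positive probability vectors of the cone. They therefore approach every point mass. As in the proof of Theorem~\ref{thm:main}(d), $T$ is a permutation matrix. It is a renaming by Lemma~\ref{lem:graph}, because an edgeless graph has no dominated vertex.

The priors of $c_I$ and of $c'_{I'}$ are both mapped to the token marginal $p(y)$. By (i), they correspond under $T$. So $(c_I,y)$ and $(c'_{I'},y)$ have the same law after this renaming. The renaming sends each pair $(k,v)$ to a pair with the same token distribution $p(\cdot\mid c^k=v)$. By (iii) for both models, the renamings for different $I$ are restrictions of one global renaming.

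\paragraph{The Causal Graph}
In a DAG, two nonadjacent vertices are d-separated by the parents of one of them, and adjacent vertices are never d-separated. A common neighbour of a nonadjacent pair is a collider exactly when it lies outside any given separating set. The skeleton and these colliders determine the Markov equivalence class \citep{spirtes2000}. With in-degree at most $s-2$, all the independences needed involve at most $s$ concepts. They therefore agree in the two models. \qed

\section{Proof of Theorem~\ref{thm:finite}}

\paragraph{Part (i)}
By Proposition~\ref{prop:threshold} and Fubini's theorem, the Diversity Condition holds almost everywhere. It remains to prove \eqref{eq:two}.

Let $X_1=\{z\in X:\one^\top z=1\}$. This is an irreducible variety of dimension $D$, and its positive points are Zariski dense in it. So, for a fixed proper subvariety of $X_1^M$, the tuples $(h_i)$ for which $(q_1,\dots,q_M)$ lies in it form a null set. Fix $E$ with $X\cap\ker E=\{0\}$. For almost every $h_1$, the fibre over $Eq_1$ is a general fibre in the sense of (F1). By diversity it is a single point, so $E:X\to Y$ is birational.

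Let $F$ be the field generated over $\mathbb Q$ by the entries of $E$ and $w$. It is countable, and $X_1$ is defined over it. For almost every $(h_i)$, the point $(q_1,\dots,q_M)$ lies in no proper subvariety of $X_1^M$ defined over $F$. Its coordinates then have transcendence degree $MD$ over $F$.

Take any second model with $P<M$ parameters, and let $F'$ be generated over $F$ by these parameters. Over $F'$, the coordinates of $(q_1,\dots,q_M)$ have transcendence degree at least $MD-P>M(D-1)$. So some $q_i$ has transcendence degree $D$ over $F'$, and lies in no proper subvariety of $X_1$ defined over $F'$. The subvariety $\{z\in X_1:Ez\in Y'\}$ is defined over $F'$ and contains $q_i$. It is therefore all of $X_1$, and $Y\subset Y'$.

\paragraph{Part (ii)}
Let $\mathcal M$ be the set of tuples $(E,q_1,\dots,q_M)$ in which $E$ is a positive stochastic matrix, the $q_i$ are positive probability vectors, and $\log q_i-\log q_1\in\HH$. It is a connected analytic manifold. The map from $(w,E,h_1,\dots,h_M)$ to $\mathcal M$ is a surjective submersion, so null sets correspond. Define $\Phi(E,q_1,\dots,q_M)=(Eq_i)_i$.

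By part (i), the fibre of $\Phi$ through almost every point consists of renamings of that point, and is finite. If the differential of $\Phi$ were nowhere injective, the constant rank theorem would give infinite fibres through all points of some open set. So the differential is injective somewhere, and by analyticity it is injective almost everywhere. Fix a true model at which it is injective and at which part (i) holds. On a neighbourhood $\mathcal U$ of this model in $\mathcal M$, the distance to the truth is at most a constant times the distance between the images under $\Phi$.

There are finitely many choices of concepts and evidence graph with $\ell'\le\ell$. For each choice, the second models with posterior entries at least $\beta$ form a compact set. So every sequence of admissible second models with $\eta\to0$ has a subsequence that converges to an exact fit. This fit has at most $\ell V-1<M$ parameters, $D'\le D$ and $\ell'\le\ell$. By part (i), it is a renaming of the truth. Hence there is $\eta_0>0$ such that every admissible model with $\eta\le\eta_0$ lies in $\mathcal U$ after a renaming. The bound follows. \qed

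\end{document}
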